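\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{{\bf S}}
\newcommand{\bG}{{\bf G}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title[An Anderson transition for graph convolutional networks]{An Anderson Transition in the Approximation Power of Graph Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

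\begin{document}

\begin{abstract}
Under mild conditions, shallow graph convolutional neural networks on a graph of order $N$ are universal once their polynomial filters may have degree $N-1$. The filters used in practice have bounded degree. For graph shifts with independent random self-loop weights, we determine when such filters allow a vertex to approximate every Lipschitz function of the signal around it. Along any locally convergent sequence of connected graphs of bounded degree, they do so if and only if the limiting shift has no absolutely continuous spectrum. The width and the Barron norm can then be bounded independently of $N$ as well. On random regular graphs the required degree is either bounded or proportional to $N$, and we compute the error at all degrees $1\ll L\ll N$. In the second phase, networks of any width that pool over the whole graph still fail at degree $N^{\alpha}$, for every $\alpha<1$, if their Barron norms stay bounded.
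\end{abstract}

\maketitle

\section{Introduction}

Data indexed by the vertices of a network are called graph signals, and graph convolutional neural networks (GCNNs) are a standard tool for learning functions of them \cite{Bruna,Defferrard}. Convolution on a graph can be defined in two ways. A spatial convolution lets every vertex weight its neighbors freely. A spectral convolution applies a polynomial $h(\bS)$ of a graph shift $\bS$, so that all vertices share a few coefficients.

Chung and Sun \cite{CS} studied the shallow spectral networks
\begin{equation}\label{gcnn}
g(\bx)=\sum_{m=1}^M {\bf a}_m^T\sigma\big(h_m(\bS)\bx+{\bf c}_m\big),\qquad {\bf a}_m,{\bf c}_m\in\R^N,\quad \deg h_m\le L,
\end{equation}
on a graph of order $N$, where $\sigma(t)=\max(t,0)$. Following \cite{Barron,EMW}, they attached a Barron space to these networks. They proved that the width needed to approximate its unit ball in mean square does not depend on $N$. To show that the space is large, they proved a universal approximation theorem \cite[Theorem 4.5]{CS}.

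These two results do not yet combine into a guarantee for large graphs. The universal approximation theorem uses all spectral filters, which means $L=N-1$, and it gives no bound on the Barron norm. The universality theorem of Wang and Zhang \cite{WZ} for linear spectral networks also uses filters of full degree. Thus it is unclear whether short spectral filters can imitate even one neuron of the spatial networks with which \cite{CS} closes.

\medskip

We consider the following problem. How large must $L$ be, as $N\to\infty$, for the networks \eqref{gcnn} to approximate every Lipschitz function of the signal values near a typical vertex?

\medskip

Symmetry is an obvious obstruction. On an unweighted cycle, no spectral filter distinguishes the left neighbor from the right one. We remove all such coincidences by giving the vertices independent random self-loop weights. The hypotheses of \cite[Theorem 4.5]{CS} on the shift then hold almost surely on every finite connected graph. The resulting shift is the Anderson model of mathematical physics, and the answer to our problem turns out to be decided by its localization transition. We prove the following.

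\begin{itemize}
\item[(i)] Consider any locally convergent sequence of connected graphs of bounded degree, and networks whose output is read at the vertex in question. Filters of bounded degree suffice if and only if the limiting shift has no absolutely continuous spectrum. In that case one filter bank works for all large $N$, with bounded width and bounded Barron norm. See Theorem \ref{general.thm}.

\item[(ii)] On random regular graphs, raising the degree from a large constant to any $o(N)$ gains nothing. Hence the required degree is either $O(1)$ or of exact order $N$. The first case occurs for strong disorder and the second for weak disorder. See Theorem \ref{plateau.thm} and Corollary \ref{dichotomy.cor}.

\item[(iii)] On random regular graphs, the transition persists for the full graph Barron space, where the output is pooled over all vertices. In the absolutely continuous phase, a product of $k$ nearby signal values stays at a fixed distance from every Barron ball as long as $L=o(N^{1-1/k})$. See Theorem \ref{barron.thm}.
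\end{itemize}

The closest negative result that we know is by Najafgholizadeh and Afsharchi \cite{NA}, who found an error limit independent of the graph order for spectral filters on periodic lattices. Filters with vertex-dependent coefficients on a fixed graph were analyzed in \cite{SMR}. The positive half of (i) rests on the cyclicity theorem of Jak\v{s}i\'c and Last \cite{JL1,JL2}, which extends a theorem of Simon \cite{Simon}. Liaw \cite{Liaw} built on that theorem to propose the distance to a Krylov space as a numerical test for delocalization. The negative half of (i) needs a converse, which we prove.

For (ii) and (iii) we need the Green function of a random regular graph at any distance $\eta\gg1/N$ from the real axis. Its behavior there is predicted in the physics literature \cite{TM}. Without disorder, estimates close to this scale are given in \cite{BHY,HY}, whereas the results \cite{AS,LL} with disorder let $N\to\infty$ before $\eta\to0$. We therefore include a proof of the estimate that we use.

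Section \ref{prelim.sec} introduces the shifts, the networks and the approximation errors. Section \ref{general.sec} treats general graphs, and Section \ref{regular.sec} treats random regular graphs. The proofs are in Section \ref{proofs.sec}, and Section \ref{conclusion.sec} discusses what remains open.

\section{Preliminaries}\label{prelim.sec}

All graphs are undirected, finite or countable, with degrees at most $d$. We write $B(v,r)$ for the geodesic ball of radius $r$ about a vertex $v$, and $\be_v$ for the unit signal at $v$. Norms and distances without a subscript are Euclidean.

\subsection{Random graph shifts}

We make the following assumption throughout.

\begin{assumption}
The shift is $\bS={\bf A}+{\rm diag}(\xi_v)$, where ${\bf A}$ is the adjacency matrix. The weights $\xi_v$ are independent of each other and of the graph. They have a common density that is bounded by $\varrho$ and supported in $[-\xi_0,\xi_0]$.
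\end{assumption}

Thus $\|\bS\|\le R:=d+\xi_0$. Possibly random graphs $\cG_N$ of order $N\to\infty$ \emph{converge locally} to a random rooted graph $(\cG_\infty,o)$ if, for each $r$, the ball of radius $r$ about a uniform vertex converges in law to $B(o,r)$. The expectation of any bounded measurable function of that ball and its weights then converges too. If the graphs $\cG_N$ are connected, then $\cG_\infty$ is connected and infinite.

\subsection{Krylov spaces and spectral measures}

For a set $X$ of vertices, let
$$\cK_L(X)={\rm span}\{\bS^l\be_x:\ x\in X,\ 0\le l\le L\},$$
and let $\cH(v)$ be the closure of $\bigcup_L\cK_L(v)$ in $\ell^2$. For $z$ in the open upper half-plane $\Cp$, the Green function $\bG(z)=(\bS-z)^{-1}$ has entries $G_{xy}(z)=\int (t-z)^{-1}d\mu_{xy}(t)$. Here $\mu=(\mu_{xy})$ is a real positive semidefinite matrix measure. For almost every $\lambda\in\R$, the boundary values $G_{xy}(\lambda+i0)$ exist and are finite, and $\pi^{-1}\im G_{xy}(\lambda+i0)$ is the density of the absolutely continuous part of $\mu_{xy}$. We denote the principal submatrix of $\bG$ on a list $X$ by $\bG_X$.

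\begin{theorem}[Jak\v{s}i\'c and Last \cite{JL1,JL2}]\label{JL.thm}
On a connected graph, almost surely, the singular spectral subspace of $\bS$ is contained in $\cH(v)$ for every vertex $v$.
\end{theorem}

Their hypothesis that no two spaces $\cH(u),\cH(v)$ are orthogonal holds here, since $\be_u^T\bS^l\be_v>0$ when $l$ is the distance from $u$ to $v$. On a connected graph of order $N$ the whole spectrum is singular, so almost surely
\begin{equation}\label{cyclic}
\cK_{N-1}(v)=\R^N .
\end{equation}
Equivalently, the eigenvalues are distinct and no eigenvector vanishes at $v$. These are the hypotheses on the shift in \cite[Theorem 4.5]{CS}.

For a positive semidefinite matrix ${\bf M}$ of size $m+1$, put
$$s({\bf M})=\inf_{q\in\R^m}\,(q,-1)\,{\bf M}\,(q,-1)^T .$$
The space $\cH(x)$ consists of the vectors $q(\bS)\be_x$ with $q\in L^2(\mu_{xx})$. The integral $\|q(\bS)\be_x-\be_y\|^2=\int(q,-1)\,d\mu\,(q,-1)^T$ can be minimized pointwise, and by Theorem \ref{JL.thm} the singular part of $\mu$ contributes nothing to the minimum. Hence on a connected graph, almost surely,
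\begin{equation}\label{distance}
\dist(\be_y,\cH(x))^2=\frac1\pi\int_\R s\big(\im \bG_{(x,y)}(\lambda+i0)\big)\,d\lambda .
\end{equation}

\subsection{Shallow GCNNs and local functions}

The domain $\Omega$ is the Euclidean unit ball of signals, and $\|f\|_\Omega=\sup_\Omega|f|$. Let $\mathcal L_r(v)$ be the set of $1$-Lipschitz functions $f$ on $\Omega$ with $f({\bf 0})=0$ that depend only on the signal values in $B(v,r)$. Up to scaling and an additive constant, it contains every neuron at $v$ of a spatial network of range $r$.

A network \eqref{gcnn} is \emph{read at $v$} if all ${\bf a}_m$ are multiples of $\be_v$. This is the form used for prediction at a vertex, and in the proof of \cite[Theorem 4.5]{CS}. Let $\mathcal N_L(v)$ be the set of these networks, with no bound on the width or the parameters. For a uniform vertex $v$ of $\cG_N$, define
$$\cE_N(r,L)=\E\sup_{f\in\mathcal L_r(v)}\ \inf_{g\in\mathcal N_L(v)}\|f-g\|_\Omega,\qquad
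L_N^*(r,\epsilon)=\min\{L:\ \cE_N(r,L)\le\epsilon\}.$$

The \emph{path norm} of a general network \eqref{gcnn} is
$$\sum_{m=1}^M\|{\bf a}_m\|_1\big(\|h_m\|_\infty+\|{\bf c}_m\|_\infty\big),\qquad \|h\|_\infty=\max_{|t|\le R}|h(t)| .$$
This is the path norm of \cite{CS} for the $\ell^\infty$ norm on signals, with the peak frequency response as convolution norm. Let $\mathcal F_{Q,L}$ be the uniform closure of the networks with path norm at most $Q$. By \cite[Theorems 4.3 and 4.4]{CS}, it is the ball of radius $Q$ in the graph Barron space of filters of degree at most $L$. Define
$$\cE_N(r,L,Q)=\E\sup_{f\in\mathcal L_r(v)}\ \inf_{g\in\mathcal F_{Q,L}}\|f-g\|_\Omega .$$

For a closed subspace $\cK$, let $\delta_r(v,\cK)$ be the largest distance to $\cK$ from a unit signal supported in $B(v,r)$.

\begin{lemma}\label{krylov.lem}
On every graph, $\sup_{f\in\mathcal L_r(v)}\inf_{g\in\mathcal N_L(v)}\|f-g\|_\Omega=\delta_r(v,\cK_L(v))$.
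\end{lemma}

The proof is in Section \ref{general.pf}. With \eqref{cyclic}, the lemma gives $L_N^*(r,\epsilon)\le N-1$ on connected graphs. Its right-hand side depends only on a weighted ball of bounded radius. So local convergence and dominated convergence give
\begin{equation}\label{limit}
\lim_{L\to\infty}\lim_{N\to\infty}\cE_N(r,L)=\cE_\infty(r):=\E\,\delta_r(o,\cH(o)).
\end{equation}

\section{Universal approximation with filters of bounded degree}\label{general.sec}

The first theorem tells when universal approximation holds uniformly in the order of the graph. Its proof is in Section \ref{general.pf}.

\begin{theorem}\label{general.thm}
Let connected graphs $\cG_N$ converge locally to $(\cG_\infty,o)$. The following are equivalent.
\begin{itemize}
\item[(a)] The shift on $\cG_\infty$ almost surely has no absolutely continuous spectrum.
\item[(b)] $\sup_NL_N^*(r,\epsilon)<\infty$ for all $r\ge1$ and $\epsilon>0$.
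\item[(c)] $\sup_NL_N^*(1,\epsilon)<\infty$ for all $\epsilon>0$.
\end{itemize}
If they hold, then for all $r$ and $\epsilon$ there are polynomials $h_1,\dots,h_M$ and numbers $c_1,\dots,c_M$, independent of $N$, such that the networks
\begin{equation}\label{bank}
\sum_{m=1}^M\alpha_m\,\sigma\big((h_m(\bS)\bx)(v)+c_m\big),\qquad \sum_{m=1}^M|\alpha_m|\le M,
\end{equation}
approximate $\mathcal L_r(v)$ with expected worst-case error at most $\epsilon$ for all large $N$. In particular, $\limsup_N\cE_N(r,L,Q)\le\epsilon$ for some $L$ and $Q$.
\end{theorem}

Known results on the Anderson model now become approximation theorems. Replace the weights $\xi_v$ by $\beta\xi_v$, where $\beta>0$ is the strength of the disorder. If $\beta$ exceeds a constant depending only on $d$ and the density, the spectrum is almost surely pure point on every graph of degree at most $d$ \cite{AM,AW}. Then (b) holds. On $\mathbb Z$ the spectrum is pure point for every $\beta>0$ \cite{KS}, so arbitrarily weak disorder gives (b) on cycles.

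Two recent preprints treat uniformly distributed weights. They assert that the spectrum on $\mathbb Z^2$ is pure point for every $\beta>0$ \cite{OA2}, and that on $\mathbb Z^D$, $D\ge3$, it has an absolutely continuous part for small $\beta$ \cite{OA3}. Granting them, (b) holds on weakly disordered tori of dimension two and fails on those of dimension three and higher. Nothing below depends on these preprints.

\section{Filter degree on random regular graphs}\label{regular.sec}

In this section $d\ge3$, $dN$ is even, and $\cG_N$ is uniform among the connected simple $d$-regular graphs of order $N$. The local limit is the $d$-regular tree.

Put $K=d-1$. By the \emph{rooted tree} we mean the tree in which every vertex has $K$ children. Let $\Gamma(z)$ be the diagonal Green function at its root. Let $\Sigma$ be the set of $\lambda\in\R$ at which $\Gamma(\lambda+i0)$ almost surely exists and is finite, and has positive imaginary part with positive probability. On the regular tree, $G_{oo}=(\xi_o-z-\Gamma_1-\dots-\Gamma_d)^{-1}$ with independent copies $\Gamma_i$ of $\Gamma$. So condition (a) of Theorem \ref{general.thm} holds exactly when the Lebesgue measure $|\Sigma|$ is zero. With weights $\beta\xi_v$, we have $|\Sigma|=0$ for large $\beta$ \cite{AM} and $|\Sigma|>0$ for small $\beta$ \cite{Klein}.

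\subsection{Networks read at one vertex}

With independent copies $\Gamma,\Gamma'$ of $\Gamma(\lambda+i0)$, define
$$\kappa=\frac1\pi\int_\Sigma\E\,\frac{\im\Gamma\ \im\Gamma'}{\im\Gamma+|\Gamma|^2\im\Gamma'}\,d\lambda .$$
Thus $\kappa>0$ if and only if $|\Sigma|>0$.

A filter of degree much larger than $\log N$ reaches the whole graph and all its short cycles, so local convergence gives no lower bound on its error. Nevertheless the error of the infinite tree persists up to degree $o(N)$. The proof is in Section \ref{plateau.pf}.

\begin{theorem}\label{plateau.thm}
Let $L_N\to\infty$ and $L_N/N\to0$. Then $\cE_N(r,L_N)\to\cE_\infty(r)$ for every $r\ge1$. Moreover, for a uniform vertex $v$ and a uniform neighbor $y$ of $v$,
\begin{equation}\label{neighbor}
\lim_{N\to\infty}\E\inf_{g\in\mathcal N_{L_N}(v)}\ \sup_{\bx\in\Omega}|\bx(y)-g(\bx)|^2=\kappa .
\end{equation}
\end{theorem}

\begin{corollary}\label{dichotomy.cor}
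If $|\Sigma|=0$, then $L_N^*(r,\epsilon)$ is bounded in $N$ for all $r$ and $\epsilon$. If $|\Sigma|>0$, then for every $0<\epsilon<\kappa$ there is $c>0$ such that
$$cN\le L_N^*(r,\epsilon)\le N-1$$
for all $r\ge1$ and all large $N$.
\end{corollary}

Thus in the second phase, a network of unlimited width needs filters of degree proportional to $N$ merely to report the value at a prescribed neighbor.

\subsection{Graph Barron spaces}

A general network \eqref{gcnn} combines the outputs of all $N$ vertices, and may use distant vertices to observe $B(v,r)$. The next theorem shows that the transition is unchanged. Its proof is in Section \ref{barron.pf}.

\begin{theorem}\label{barron.thm}
If $|\Sigma|=0$, then for all $r\ge1$ and $\epsilon>0$ there are $L,Q<\infty$ with $\limsup_N\cE_N(r,L,Q)\le\epsilon$.

If $|\Sigma|>0$, then for every $k\ge2$ there are $r\ge1$ and $\epsilon>0$ such that
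$$\liminf_{N\to\infty}\cE_N(r,L_N,Q)\ge\epsilon$$
for every $Q<\infty$ and every sequence $L_N=o(N^{1-1/k})$.
\end{theorem}

The constant $\epsilon$ does not depend on $Q$. The target that gives the lower bound is a product of $k$ signal values in $B(v,r)$.

\section{Proofs}\label{proofs.sec}

\subsection{Proof of Theorem \ref{general.thm}}\label{general.pf}

\begin{proof}[Proof of Lemma \ref{krylov.lem}]
Let ${\bf P}$ be the orthogonal projection onto $\cK_L(v)$. The neurons of $\mathcal N_L(v)$ are the functions $\sigma({\bf w}^T\bx+c)$ with ${\bf w}\in\cK_L(v)$. By the classical universal approximation theorem \cite{Pinkus}, the closure of $\mathcal N_L(v)$ consists of all continuous functions of ${\bf P}\bx$. For $f\in\mathcal L_r(v)$ and $\bx\in\Omega$,
$$|f(\bx)-f({\bf P}\bx)|\le\|1_{B(v,r)}({\bf I}-{\bf P})\|=\delta_r(v,\cK_L(v)).$$
Conversely, let $f(\bx)={\bf w}^T\bx$ for a unit signal ${\bf w}\notin\cK_L(v)$ supported in $B(v,r)$. Let $\bx$ be the unit vector along $({\bf I}-{\bf P}){\bf w}$. Then $f(\pm\bx)=\pm\dist({\bf w},\cK_L(v))$, whereas $g(\bx)=g(-\bx)$ for all $g\in\mathcal N_L(v)$.
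\end{proof}

\begin{proof}[Proof of Theorem \ref{general.thm}]
Assume (a). By Theorem \ref{JL.thm}, $\cH(o)=\ell^2$ almost surely. Now (b) follows from \eqref{limit} and $L_N^*\le N-1$. Clearly (b) implies (c).

To obtain \eqref{bank} from (a), enumerate the pairs $(h_m,c_m)$ with rational coefficients. Let $\epsilon_M(v)\le1$ be the worst-case error of the networks \eqref{bank} on $\mathcal L_r(v)$. It decreases in $M$ and depends only on a weighted ball whose radius is determined by $M$ and $r$. At the root of $\cG_\infty$ it tends to zero almost surely, by Lemma \ref{krylov.lem} and the compactness of $\mathcal L_r(o)$. Choose $M$ with $\E\,\epsilon_M(o)<\epsilon$ and use local convergence.

It remains to derive (a) from (c). Let $(v_t)$ be the random walk from $o$, independent of the weights, that crosses each incident edge with probability $1/(2d)$ and otherwise stays. Its kernel is symmetric, so on $\cG_N$ it preserves the uniform distribution. Hence the weighted graph $\cG_\infty$ has the same law seen from $v_t$ as seen from $o$. The kernel is a positive semidefinite contraction with no fixed vector in $\ell^2(\cG_\infty)$, so $\PP(v_t\in B(o,r))\to0$ for every $r$.

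By (c) and \eqref{limit}, almost surely $\be_y\in\cH(o)$ for all neighbors $y$ of $o$. The same holds at every $v_t$, and hence at every vertex. By connectedness, $\cH(v)=\ell^2$ for all $v$. Apply \eqref{distance} to $(o,v)$ and to $(v,o)$, and use Fubini's theorem. For almost every $\lambda$, almost surely, the boundary values at $\lambda+i0$ satisfy
\begin{equation}\label{rankone}
(\im G_{ov})^2=\im G_{oo}\,\im G_{vv},\qquad \im G_{oo}>0\iff\im G_{vv}>0
\end{equation}
for all $v$. Fix such a $\lambda$.

Replace the weight at $v_t$ by an independent copy. Let $\tau\ne0$ be the change in that weight and $\bG'$ the new Green function. The rank-one perturbation formula gives
$$G_{ov_t}^2=(G_{oo}-G'_{oo})(\tau^{-1}+G_{v_tv_t})$$
on $\Cp$, and therefore at $\lambda+i0$. Given the graph, $G_{oo}(\lambda+i0)$ is a measurable function of independent weights. It is thus a limit in probability of functions of finitely many of them. Since $v_t$ leaves every ball, $G_{oo}-G_{oo}'\to0$ in probability. The laws of $\tau$ and $G_{v_tv_t}$ do not depend on $t$, so $G_{ov_t}\to0$ in probability.

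On the other hand, \eqref{rankone} gives, for all $t$ and $\delta>0$,
$$\PP(|G_{ov_t}|\ge\delta)\ge\PP(\im G_{oo}>0)-2\,\PP(0<\im G_{oo}<\delta).$$
Let $t\to\infty$ and then $\delta\to0$. We find that $\im G_{oo}(\lambda+i0)=0$ almost surely, and by \eqref{rankone} the same holds at every vertex. This is true for almost every $\lambda$, which proves (a).
\end{proof}

\subsection{Proof of Theorem \ref{plateau.thm}}\label{plateau.pf}

Lemmas \ref{unique.lem}--\ref{green.lem} identify the Green function of the finite graph at height $\eta\gg1/N$. They combine the self-consistent equation of \cite{AAT} with local resampling and continuity in $\eta$, two devices familiar from \cite{BHY,HY}. Lemmas \ref{poly.lem} and \ref{plateau.lem} turn this into a statement about polynomial filters.

For $z\in\overline{\Cp}$ and a probability measure $\nu$ on $\overline{\Cp}$, let $T_z\nu$ be the law of
$$(\xi-z-g_1-\dots-g_K)^{-1}.$$
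Here $\xi$ is a weight, the $g_i$ have law $\nu$, and all are independent. The map $(z,\nu)\mapsto T_z\nu$ is weakly continuous, and
\begin{equation}\label{tail}
T_z\nu(\{|g|>t\})\le2\varrho/t .
\end{equation}
The law of $\Gamma(z)$ is a fixed point. If $z\in\Cp$, every fixed point is carried by $\Cp$. If $z$ is real, the mass $p$ that a fixed point gives to $\R$ satisfies $p=p^K$. So it is carried either by $\R$ or by $\Cp$.

\begin{lemma}\label{unique.lem}
For $z\in\overline{\Cp}$, the map $T_z$ has at most one fixed point carried by $\Cp$.
\end{lemma}

\begin{proof}
Take two such fixed points. Their couplings form a compact convex set. Applying the recursion to both coordinates with the same $\xi$ maps this set continuously into itself. By the Schauder--Tychonoff theorem, some coupling is invariant. Let $(g_i,\tilde g_i)$, $0\le i\le K$, be independent with that law, and put
$$g'=\Big(\xi-z-\sum_{i=1}^Kg_i\Big)^{-1},\qquad \tilde g'=\Big(\xi-z-\sum_{i=1}^K\tilde g_i\Big)^{-1}.$$
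Then $(g_0,\tilde g_0)$ and $(g',\tilde g')$ are independent and identically distributed. Write $\Delta=g-\tilde g$ and $b=(\im g\,\im\tilde g)^{1/2}$, with the corresponding indices. A direct computation and the Cauchy--Schwarz inequality give
\begin{equation}\label{recursion}
\Delta'=g'\tilde g'\sum_{i=1}^K\Delta_i,\qquad b'\ge|g'\tilde g'|\sum_{i=1}^Kb_i .
\end{equation}
Let $J=|1-g_0g'|\,|1-\tilde g_0\tilde g'|$. The positive variable
$$w=\frac{|g'\tilde g'|}{J}=\Big|\xi-z-\sum_{i=0}^Kg_i\Big|^{-1}\Big|\xi-z-\sum_{i=0}^K\tilde g_i\Big|^{-1}$$
is symmetric in the indices $0,\dots,K$. Exchange $(g_0,\tilde g_0)$ with $(g',\tilde g')$, and then use this symmetry. We obtain
\begin{equation}\label{reverse}
\E\,wb_0\Big|\sum_{i=1}^K\Delta_i\Big|=\E\frac{b_0|\Delta'|}J=\E\frac{b'|\Delta_0|}J
\ge\E\,w|\Delta_0|\sum_{i=1}^Kb_i=\E\,wb_0\sum_{i=1}^K|\Delta_i| .
\end{equation}

These expectations are finite. Indeed, the same exchange gives
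$$\E\frac{(1+|g'|^2)\im g_0}{|1-g_0g'|^2}=\E\frac{\im g'+|g'|^2\im g_0}{|1-g_0g'|^2}
=\E\im\Big(\xi-z-\sum_{i=0}^Kg_i\Big)^{-1}\le\pi\varrho,$$
where the last step integrates over $\xi$. The same bound holds with tildes. Since $|\Delta'|^2\le(1+|g'|^2)(1+|\tilde g'|^2)$, the Cauchy--Schwarz inequality gives $\E\,b_0|\Delta'|/J\le\pi\varrho$.

Hence \eqref{reverse} forces $|\sum_{i=1}^K\Delta_i|=\sum_{i=1}^K|\Delta_i|$ almost surely. The $\Delta_i$ are independent and $K\ge2$, so their law is carried by one ray from the origin. The variable $\Delta'$ lies on the same ray. On the event $\Delta_1\ne0$, \eqref{recursion} then gives $g'\tilde g'>0$. This is impossible for two points of $\Cp$. So $\Delta_1=0$ almost surely.
\end{proof}

We work in a configuration model $\cG(N,m)$, where $m\ge0$ is fixed and $dN-m$ is even. Give each of $N$ vertices $d$ half-edges. Choose a uniform ordered list of $m$ distinct half-edges, called \emph{stubs}, and a uniform perfect matching of the others. A loop adds $2$ to the diagonal of ${\bf A}$. Let $x_1,\dots,x_m$ be the vertices of the stubs. Uniformity gives three facts.

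\begin{itemize}
\item[(G1)] The law is invariant under permutations of the list.
\item[(G2)] Cutting the edge of a uniform matched half-edge and appending its two halves to the list gives $\cG(N,m+2)$. Conversely, joining two stubs gives $\cG(N,m-2)$ with a uniformly chosen matched half-edge.
\item[(G3)] Let $U$ be a ball of fixed radius about a uniform vertex, or the range of a non-backtracking random walk of fixed length from a uniform vertex or from $x_1$. With probability $1-O(1/N)$, the set $U$ spans a tree and contains no stub, except the first one if we start at $x_1$. Conditionally on this, deleting $U$ gives $\cG(N-|U|,m')$. The new stubs are the half-edges formerly matched into $U$.
\end{itemize}

For large $N$, the graph $\cG(N,0)$ is simple and connected with probability at least some $p_0>0$, and conditionally on this it is $\cG_N$ \cite{Wormald}. So for nonnegative $Y$,
\begin{equation}\label{transfer}
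\E_{\cG_N}Y\le p_0^{-1}\,\E_{\cG(N,0)}Y .
\end{equation}

Let $z=\lambda+i\eta$ with $0<\eta\le1$. For a matched half-edge $a$, let $g_a$ be the diagonal Green function at the vertex of $a$ after the edge of $a$ has been cut. Let $\nu=\nu_N(z)$ be the empirical distribution of the $g_a$.

Call a random variable $Y$ \emph{tame} if $\PP(|Y|>t)\le Ct^{-c}$. Write $Y\approx Y'$ if $\E\min(1,|Y-Y'|)\le C(N\eta)^{-c}$. Here $C,c>0$ do not depend on $N$ or $z$. If $Y$ is tame and $Y'\approx0$, then $YY'\approx0$. Events of probability $O(1/N)$ do not affect the relation $\approx$. For measures, $\nu\approx\nu'$ means $W(\nu,\nu')\approx0$, where $W$ is the Wasserstein distance for the metric $\min(1,|g-g'|)$.

In the next three estimates, all graphs and vertices are chosen independently of the weights.

\begin{itemize}
\item[(R1)] \emph{Every $G_{xy}$ is tame.} We have $G_{xx}=(\xi_x-\zeta)^{-1}$ with $\zeta$ independent of $\xi_x$, so $\PP(|G_{xx}|>t)\le2\varrho/t$. For $x\ne y$, use $G_{xy}^2=G_{xx}(G_{yy}-G^{(x)}_{yy})$, where $\bG^{(x)}$ belongs to the graph with $x$ deleted.
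\item[(R2)] \emph{Suppose that, given the weighted graph and $x$, the vertex $y$ takes each value with probability $O(1/N)$. Then $G_{xy}\approx0$.} This follows from (R1) and the identity $\sum_y|G_{xy}|^2=\im G_{xx}/\eta$.
\item[(R3)] \emph{Cut a bounded number of edges, with set of endpoints $X$, and let $\tilde\bG$ be the new Green function. If $G_{xy}\approx0$ for all $x\in X$, then $\tilde G_{wy}\approx G_{wy}$ for every $w$.} This follows from (R1) and $\tilde\bG-\bG=\tilde\bG(\bS-\tilde\bS)\bG$.
\end{itemize}

\begin{lemma}\label{stub.lem}
In $\cG(N,m)$ the following hold.
\begin{itemize}
\item[(i)] Cutting a bounded number of edges, chosen independently of the weights, changes $\nu$ to a measure $\tilde\nu\approx\nu$.
\item[(ii)] We have $G_{x_ix_j}\approx0$ for $i\ne j$. If $\Psi$ is bounded and Lipschitz, with the metric $W$ in its last argument, then
$$\E\Psi(G_{x_1x_1},\dots,G_{x_mx_m},\nu)\approx\E\int\Psi(g_1,\dots,g_m,\nu)\,d\nu^{\otimes m}.$$
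The constants depend on $\Psi$ only through its bound and its Lipschitz constant.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $X$ be the set of endpoints of the cut edges. Let $a$ be an independent uniform matched half-edge, leading from $y$ to $y'$. With probability $1-O(1/N)$ its edge is not among those cut. By (R2), $G_{xy}\approx0$ and $G_{xy'}\approx0$ for $x\in X$. Cut the edge of $a$ first, obtaining $\bG^a$. By (R3), $G^a_{yx}\approx0$ for $x\in X$. Now cut the other edges, obtaining $\tilde\bG^a$. By (R3) again,
\begin{equation}\label{cut}
\tilde G^a_{yy}\approx G^a_{yy}=g_a,\qquad \tilde G^a_{xy}\approx0\quad(x\in X).
\end{equation}
The first relation gives the required coupling of $\tilde\nu$ and $\nu$.

(ii) Cut the edges of $m$ independent uniform matched half-edges $a_1,\dots,a_m$, located at $y_1,\dots,y_m$. By (G2), outside an event of probability $O(1/N)$ this gives $\cG(N,3m)$. Denote its Green function and its empirical measure by $\tilde\bG$ and $\tilde\nu$. By (R2) and (R3), $\tilde G_{x_ix_j}\approx G_{x_ix_j}$. By \eqref{cut}, $\tilde G_{y_iy_j}\approx\delta_{ij}g_{a_i}$. By (i), $\tilde\nu\approx\nu$. By (G1), the pairs $((\tilde G_{x_ix_j}),\tilde\nu)$ and $((\tilde G_{y_iy_j}),\tilde\nu)$ have the same law. Finally, given the original weighted graph, the $g_{a_i}$ are independent with law $\nu$.
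\end{proof}

Give $\overline{\Cp}\cup\{\infty\}$ the chordal metric $|g-g'|(1+|g|^2)^{-1/2}(1+|g'|^2)^{-1/2}$. Let $(\phi_j)_{j\ge1}$ be dense among the $1$-Lipschitz real functions bounded by $1$ on this compact space. Then
$$D(\nu,\nu')=\sum_{j\ge1}2^{-j}|\nu(\phi_j)-\nu'(\phi_j)|$$
metrizes weak convergence of probability measures on it.

\begin{lemma}\label{defect.lem}
In $\cG(N,m)$ with $m\ge1$, we have $\E D(\nu,T_z\nu)\le C(N\eta)^{-c}$.
\end{lemma}

\begin{proof}
Fix $\phi=\phi_j$ and let $Y(\nu)=\nu(\phi)-T_z\nu(\phi)$. Inversion is a chordal isometry, so $w\mapsto\phi((\xi-z-w)^{-1})$ is $1$-Lipschitz for $\min(1,|w-w'|)$. Hence $Y$ is bounded by $2$ and is $(K+1)$-Lipschitz for $W$. Lemma \ref{stub.lem}(ii) gives
$$\E\,\phi(G_{x_1x_1})Y(\nu)\approx\E\,\nu(\phi)Y(\nu).$$
Now delete $x_1$ as in (G3), and let $w_1,\dots,w_K$ be the vertices of the new stubs. With tildes for the smaller graph, the Schur complement formula gives
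$$G_{x_1x_1}=\Big(\xi_{x_1}-z-\sum_{i,l=1}^K\tilde G_{w_iw_l}\Big)^{-1}.$$
The weight $\xi_{x_1}$ is independent of the smaller weighted graph. Use Lemma \ref{stub.lem}(i), then part (ii) in the smaller graph, and then part (i) again:
$$\E\,\phi(G_{x_1x_1})Y(\nu)\approx\E\,\phi(G_{x_1x_1})Y(\tilde\nu)\approx\E\,T_z\tilde\nu(\phi)Y(\tilde\nu)\approx\E\,T_z\nu(\phi)Y(\nu).$$
Subtraction gives $\E Y(\nu)^2\le C(N\eta)^{-c}$, uniformly in $j$. Take square roots and sum with the coefficients $2^{-j}$.
\end{proof}

\begin{lemma}\label{green.lem}
Let $\lambda\in\Sigma$, $\eta_N\to0$ and $N\eta_N\to\infty$. In $\cG(N,m)$ with $m\ge1$, the matrix $(G_{x_ix_j}(\lambda+i\eta_N))$ converges in law to a diagonal matrix of independent copies of $\Gamma(\lambda+i0)$. These copies lie in $\Cp$ almost surely.
\end{lemma}

\begin{proof}
Let $\gamma_\eta$ be the law of $\Gamma(\lambda+i\eta)$. It is continuous in $\eta\in[0,1]$, and it is a fixed point of $T_{\lambda+i\eta}$. Since $\lambda\in\Sigma$, the measure $\gamma_0$ is carried by $\Cp$. So it has positive $D$-distance $\epsilon_0$ from the compact set of probability measures on $\R\cup\{\infty\}$.

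Fix $0<\epsilon<\epsilon_0/2$. We claim that there is $\delta>0$ with the following property. If $0<\eta\le1$ and $D(\nu,T_{\lambda+i\eta}\nu)<\delta$, then $D(\nu,\gamma_\eta)\notin[\epsilon,2\epsilon]$, and if in addition $\eta=1$, then $D(\nu,\gamma_1)<\epsilon$. Otherwise take counterexamples with $\delta\to0$ and a limit point $(\eta,\nu)$. By \eqref{tail}, $\nu$ has no mass at $\infty$. So it is a fixed point of $T_{\lambda+i\eta}$ different from $\gamma_\eta$. By Lemma \ref{unique.lem}, $\eta=0$ and $\nu$ is carried by $\R$. This contradicts $D(\nu,\gamma_0)\le2\epsilon$ and proves the claim.

Put $\theta(\eta)=D(\nu_N(\lambda+i\eta),\gamma_\eta)$. Every diagonal Green function $g$ satisfies $|dg/dz|\le\im g/\eta$, so its chordal speed is at most $1/(2\eta)$. Hence $\theta$ is $1$-Lipschitz in $\log\eta$. If $\theta(1)<\epsilon$ and $\theta(\eta_N)>2\epsilon$, then $\theta\in[\epsilon,2\epsilon]$ on a subset of $[\eta_N,1]$ of $d\eta/\eta$-measure at least $\epsilon$. On that subset $D(\nu_N,T_{\lambda+i\eta}\nu_N)\ge\delta$. Lemma \ref{defect.lem} and Markov's inequality give
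$$\PP(\theta(\eta_N)>2\epsilon)\le\frac{C}{\delta N^{c}}+\frac C{\epsilon\delta}\int_{\eta_N}^1(N\eta)^{-c}\,\frac{d\eta}\eta\longrightarrow0 .$$
Thus $\nu_N(\lambda+i\eta_N)\to\gamma_0$ in probability. Lemma \ref{stub.lem}(ii) completes the proof.
\end{proof}

The next lemma is deterministic. It says that polynomials of degree $L$, whatever their coefficients, cannot exploit spectral structure on scales much smaller than $1/L$. For $\Lambda\ge1$ and $q\in\R^m$, put
$$p_\Lambda(q)=\frac{(q,-1)^T}{\max(1,\|q\|_\infty/\Lambda)},\qquad
s_\Lambda({\bf M})=\min\Big(\Lambda,\ \inf_qp_\Lambda(q)^T{\bf M}\,p_\Lambda(q)\Big).$$
On positive semidefinite matrices, $s_\Lambda$ is bounded, nonnegative and continuous. If ${\bf M}$ is positive definite, then $s_\Lambda({\bf M})=s({\bf M})$ for large $\Lambda$, because $\|p_\Lambda(q)\|\ge\Lambda$ when $\|q\|_\infty\ge\Lambda$.

\begin{lemma}\label{poly.lem}
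Let $X=(x_1,\dots,x_m)$ and $y$ be vertices of any weighted graph. For $L\ge1$ and $\eta>0$,
$$\dist(\be_y,\cK_L(X))^2\ge\frac1\pi\int_\R s_\Lambda\big(\im\bG_{(X,y)}(\lambda+i\eta)\big)\,d\lambda-C_{\Lambda,m}(L\eta)^{1/3}.$$
\end{lemma}

\begin{proof}
Let $q=(q_1,\dots,q_m)$ consist of polynomials of degree at most $L$, and let $p(t)=p_\Lambda(q(t))$. With $\mu$ restricted to $(X,y)$,
\begin{equation}\label{quadratic}
\Big\|\sum_{i=1}^mq_i(\bS)\be_{x_i}-\be_y\Big\|^2\ge\int p(t)^Td\mu(t)\,p(t).
\end{equation}
Each coordinate of $p$ is continuous and bounded by $\Lambda$. At every point it agrees with one of $2m+1$ fixed rational functions of degree at most $L$. So it takes all but finitely many values at most $(2m+1)L$ times. The total variation of a continuous function is the integral of the number of times it takes each value. Hence $p$ has total variation at most $CL$. Here and below, $C$ depends only on $\Lambda$ and $m$.

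Put $\tau=(L\eta)^{1/3}$. Let $I$ be the set of $\lambda$ such that the variation of $p$ on $[\lambda-\eta/\tau,\lambda+\eta/\tau]$ is at most $\tau$. Then $|\R\setminus I|\le CL\eta/\tau^2=C\tau$. The Poisson kernel $P_\eta$ has mass at most $\tau$ outside $[-\eta/\tau,\eta/\tau]$. Therefore, for every $t$,
$$\int_IP_\eta(\lambda-t)\,\|p(t)-p(\lambda)\|\,d\lambda\le C\tau .$$
The trace of $\mu$ has mass $m+1$, and $\im\bG(\lambda+i\eta)=\pi(P_\eta*\mu)(\lambda)$. So the right-hand side of \eqref{quadratic} is at least
$$\int_I\!\int P_\eta(\lambda-t)\,p(t)^Td\mu(t)\,p(t)\,d\lambda
\ge\frac1\pi\int_Ip(\lambda)^T\im\bG_{(X,y)}(\lambda+i\eta)\,p(\lambda)\,d\lambda-C\tau .$$
The last integrand is at least $s_\Lambda$, and the integral of $s_\Lambda$ over $\R\setminus I$ is at most $C\tau$.
\end{proof}

We apply this in two settings.
\begin{itemize}
\item[(I)] The graph is $\cG(N,0)$, $x$ is a uniform vertex, and $X=\{x\}$. The local limit at $x$ is the regular tree.
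\item[(II)] The graph is $\cG(N,m)$ with $m\ge1$, $x=x_1$, and $X=\{x_1,\dots,x_m\}$. The local limit at $x$ is the rooted tree.
\end{itemize}
In both, $y$ is the endpoint of a non-backtracking random walk of fixed positive length from $x$. Let $Z$ be the random variable $\dist(\be_y,\cH(x))$ on the limiting tree.

\begin{lemma}\label{plateau.lem}
Let $L_N\to\infty$ and $L_N/N\to0$. Let $\bu$ be the component of $\be_y$ orthogonal to $\cK_{L_N}(X)$, and $\bu^\ell$ its component orthogonal to $\cK_\ell(x)$. In both settings,
$$\lim_{\ell\to\infty}\limsup_{N\to\infty}\E\|\bu-\bu^\ell\|^2=0,$$
and $\|\bu\|$ converges in law to $Z$.
\end{lemma}

\begin{proof}
For large $N$ we have $\cK_\ell(x)\subset\cK_{L_N}(X)$, so $\|\bu-\bu^\ell\|^2=\|\bu^\ell\|^2-\|\bu\|^2$. By local convergence, $\|\bu^\ell\|$ converges in law to $Z$ as $N\to\infty$ and then $\ell\to\infty$. It therefore suffices to prove that $\liminf_N\E\|\bu\|^2\ge\E Z^2$.

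Take $\eta_N=(NL_N)^{-1/2}$, so that $N\eta_N\to\infty$ and $L_N\eta_N\to0$. Fix $\lambda\in\Sigma$. Delete the range $U$ of the walk, and apply (G3), Lemma \ref{green.lem} and the Schur complement formula. At $\lambda+i\eta_N$, the matrix $\bG_{U\cup X}$ converges in law to a block diagonal matrix. Its block on $U$ is
\begin{equation}\label{path}
(\bS_U-\lambda-{\bf D})^{-1},
\end{equation}
where ${\bf D}$ is diagonal and has one independent summand $\Gamma(\lambda+i0)$ for each edge leaving $U$. Its other blocks are copies of $\Gamma(\lambda+i0)$.

As $d\ge3$, at least one edge leaves $U$ at every vertex of $U$. So $\im{\bf D}$ is positive definite, and therefore so is the imaginary part of the limit. Also, \eqref{path} has the law of $\bG_U(\lambda+i0)$ on the limiting tree. The other blocks do not change the value of $s$.

Take expectations in Lemma \ref{poly.lem} and restrict the integral to $\Sigma$. Apply Fatou's lemma as $N\to\infty$, and again as $\Lambda\to\infty$. This gives
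$$\liminf_{N\to\infty}\E\|\bu\|^2\ge\frac1\pi\int_\Sigma\E\,s\big(\im\bG^{\rm tree}_{(x,y)}(\lambda+i0)\big)\,d\lambda .$$
For almost every $\lambda\notin\Sigma$, the matrix \eqref{path} is almost surely real. So the right-hand side equals $\E Z^2$ by \eqref{distance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plateau.thm} and Corollary \ref{dichotomy.cor}]
Use setting (I) with $x=v$, and write $\bu_y,\bu_y^\ell$ to show the dependence on $y$. Then
$$|\delta_r(v,\cK_{L_N}(v))-\delta_r(v,\cK_\ell(v))|^2\le\sum_{y\in B(v,r)}\|\bu_y-\bu_y^\ell\|^2 .$$
The ball has bounded size. By Lemma \ref{plateau.lem} and \eqref{transfer}, the expectation of the sum on $\cG_N$ tends to zero as $N\to\infty$ and then $\ell\to\infty$. With Lemma \ref{krylov.lem} and \eqref{limit}, this proves that $\cE_N(r,L_N)\to\cE_\infty(r)$.

The best error for the target $\bx(y)$ is $\|\bu_y\|$, by the argument of Lemma \ref{krylov.lem}. So, in the same way, the limit in \eqref{neighbor} is $\E Z^2$ for adjacent vertices $x,y$ of the regular tree. Cutting the edge between them gives
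$$\bG_{(x,y)}=\begin{pmatrix}1/\Gamma&1\\1&1/\Gamma'\end{pmatrix}^{-1}.$$
Consequently
$$\im G_{xx}=\frac{\im\Gamma+|\Gamma|^2\im\Gamma'}{|1-\Gamma\Gamma'|^2},\qquad
\det\im\bG_{(x,y)}=\frac{\im\Gamma\,\im\Gamma'}{|1-\Gamma\Gamma'|^2}.$$
The value of $s$ is the second quantity divided by the first, so $\E Z^2=\kappa$ by \eqref{distance}.

The first part of the corollary follows from Theorem \ref{general.thm}, and the upper bound from \eqref{cyclic}. Suppose that $\epsilon<\kappa$ and $L_N^*(1,\epsilon)=o(N)$ along a subsequence. Apply \eqref{neighbor} along it with $L_N=\max(L_N^*(1,\epsilon),\lceil\sqrt N\rceil)$. Since $\|\bu_y\|\le1$,
$$\epsilon\ge\cE_N(1,L_N)\ge\E\|\bu_y\|^2\longrightarrow\kappa,$$
a contradiction. Finally, $L_N^*(r,\epsilon)\ge L_N^*(1,\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{barron.thm}}\label{barron.pf}

The first assertion is contained in Theorem \ref{general.thm}. Assume that $|\Sigma|>0$. We construct $k$ signals such that no neuron, at any vertex, responds to all of them. A mixed difference along these signals then nearly annihilates the Barron ball.

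Increasing $L=L_N$ if necessary, we may assume that $L\to\infty$. Choose $r_0$ with $m:=dK^{r_0}\ge2k$, and put $r=r_0+2$. Work in $\cG(N,0)$, with shift $\bS$, and ignore events of probability $O(1/N)$.

\medskip

\emph{The test signals.} Delete $B(v,r_0)$. By (G3) this leaves $\cG(N',m)$ with $N-N'$ fixed. Denote its shift by $\bS'$ and put $X=\{x_1,\dots,x_m\}$. For $1\le j\le k$, let $y_j$ be a uniform neighbor of $x_j$ in this graph. The $y_j$ are distinct vertices of $B(v,r)$. Let $\bu_j$ and $\bu_j^\ell$ be the components of $\be_{y_j}$ orthogonal to $\cK_L(X)$ and to $\cK_\ell(x_j)$, both formed with $\bS'$. Extend them by zero to the deleted ball. By (G1), Lemma \ref{plateau.lem} in setting (II) applies to each $j$.

Next, join stub $j$ to stub $k+j$ for $1\le j\le k$. By (G2) this gives $\cG(N',m-2k)$, whose shift we denote by $\bS''$. The signals $(\bS')^l\bu_j$ vanish on $X$ for $l\le L$. So edges attached at $X$ never act on them, and by induction on $l$,
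\begin{equation}\label{same}
h(\bS)\bu_j=h(\bS')\bu_j=h(\bS'')\bu_j\qquad\text{whenever }\deg h\le L .
\end{equation}

\medskip

\emph{No neuron responds to all test signals.} We claim that
\begin{equation}\label{beta}
\omega_N:=\sup_{\deg h\le L,\ \|h\|_\infty\le1}\ \max_n\ \min_{1\le j\le k}|(h(\bS)\bu_j)(n)|\longrightarrow0\quad\text{in probability}.
\end{equation}
By \eqref{same}, only vertices $n$ outside the deleted ball matter, and we may replace $\bS$ by $\bS''$. Form balls and Krylov spaces in the graph of $\bS''$. Let ${\bf P}_n$ be the orthogonal projection onto $\cK_L(n)$, and let $t(x,n)$ be the Frobenius norm of $1_{B(x,\ell)}{\bf P}_n$.

The vector $h(\bS'')\be_n$ lies in the unit ball of $\cK_L(n)$. For $\ell\ge1$, the signal $\bu_j^\ell$ is supported in $B(x_j,\ell)$ and has norm at most one. Hence
$$|(h(\bS'')\bu_j)(n)|\le\|\bu_j-\bu_j^\ell\|+t(x_j,n).$$
Since ${\bf P}_n$ has rank at most $L+1$, we have $\sum_xt(x,n)^2\le C_\ell L$. Thus for each $n$ and $\delta>0$, at most $C_\ell L/\delta^2$ vertices $x$ have $t(x,n)>\delta$.

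By (G2), given the weighted graph of $\bS''$, the first $k$ former stubs are uniform matched half-edges on distinct edges. A union bound over $n$ gives
$$\PP\Big(\max_n\min_{j}t(x_j,n)>\delta\Big)\le N\Big(\frac{C'_\ell L}{\delta^2N}\Big)^k\longrightarrow0,$$
because $L=o(N^{1-1/k})$. Letting $\ell\to\infty$ and using Lemma \ref{plateau.lem} proves \eqref{beta}.

\medskip

\emph{The mixed difference.} For a function $f$ on $\Omega$, let
$$\nabla f=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}f\Big(\frac1k\sum_{j\in J}\bu_j\Big).$$
All the arguments lie in $\Omega$, so $|\nabla f|\le2^k\|f\|_\Omega$. For a neuron $\sigma((h(\bS)\bx)(n)+c)$, pair the sets $J$ that differ in the index $j$ minimizing $|(h(\bS)\bu_j)(n)|$. Since $\sigma$ is $1$-Lipschitz, the mixed difference of the neuron is at most $2^k\|h\|_\infty\omega_N$ in absolute value. Therefore
$$|\nabla g|\le2^kQ\,\omega_N\qquad\text{for all }g\in\mathcal F_{Q,L}.$$

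Take $f(\bx)=\prod_{j=1}^k\bx(y_j)$. Its squared gradient is $\sum_j\prod_{i\ne j}\bx(y_i)^2\le1$ on $\Omega$, so $f\in\mathcal L_r(v)$. Expanding the product shows that $k^k\nabla f$ is the permanent of the matrix with entries $\bu_i(y_j)=\bu_i^T\bu_j$. For $i\ne j$ and fixed $\ell$, the supports of $\bu_i^\ell$ and $\bu_j^\ell$ are disjoint with probability tending to one. So $\bu_i^T\bu_j\to0$ in probability by Lemma \ref{plateau.lem}. We conclude that
\begin{equation}\label{final}
\inf_{g\in\mathcal F_{Q,L}}\|f-g\|_\Omega\ge(2k)^{-k}\prod_{j=1}^k\|\bu_j\|^2-o(1),
\end{equation}
where the last term tends to zero in probability.

Each $\|\bu_j\|$ converges in law to $Z$. For $\lambda\in\Sigma$, the imaginary part of \eqref{path} is almost surely positive definite. Since $|\Sigma|>0$, formula \eqref{distance} and Fubini's theorem give $Z>0$ almost surely. Hence there is $\epsilon>0$, independent of $Q$ and $(L_N)$, such that for large $N$ the left-hand side of \eqref{final} is below $2\epsilon$ with probability at most $p_0/2$. By \eqref{transfer}, the worst-case error on $\cG_N$ is at least $2\epsilon$ with probability at least $1/2$. This proves the theorem. \qed

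\section{Conclusion and discussions}\label{conclusion.sec}

With random self-loop weights, shallow spectral GCNNs are universal on every finite connected graph. Whether this holds at a cost independent of the graph order depends on the spectral type of the limiting shift. The two phases have a simple interpretation. In the singular phase each frequency carries one mode, so a filter at a vertex can recover the signal nearby. In the absolutely continuous phase several modes share a frequency. On a random regular graph, only filters that resolve the eigenvalue spacing can separate them.

Several questions remain open. On general graphs, the failure in Theorem \ref{general.thm} is proved only for networks read at one vertex, and without a rate for $L_N^*$. We do not know whether $N^{1-1/k}$ in Theorem \ref{barron.thm} can be replaced by $N$ for one fixed target. In the singular phase we have not estimated $L$, $M$ and $Q$ in terms of $\epsilon$. Finally, all results concern one hidden layer and random self-loop weights. Random edge weights would require a separate argument.

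\end{document}
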